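\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exa}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Nc}{\mathcal N}
\newcommand{\gf}{\mathfrak g}
\newcommand{\hf}{\mathfrak h}
\newcommand{\fh}{\widehat f}
\newcommand{\ii}{\mathrm i}
\newcommand{\T}{\mathsf T}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Wr}{Wr}

\begin{document}

\title{Step and Smooth Decompositions under Lie Group Mixing\\ with Arbitrary Class Laws}
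\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study observations obtained by drawing from one of finitely many unknown class laws and applying a transformation that varies continuously with location. The transformations belong to a known finite-dimensional Lie group, the class laws are nonparametric, and the labels may be placed arbitrarily. We prove that on a connected domain the field of transformations is identifiable, up to one global group element, unless the local mixtures have a hidden symmetry along a one-parameter subgroup. For piecewise constant class proportions the criterion is exact. It yields identifiability for all class densities under triangular affine mixing, and for all positive densities under affine autoregressive flows. Under a slightly stronger asymmetry condition, a connected-components algorithm estimates a bounded field at a polynomial rate from one independent observation per site. Its running time is polynomial for a fixed group and number of classes. With two further rank conditions it attains the sup-norm rate of ordinary regression, for H\"older exponents up to one. For scalar shifts we give an explicit exponent that is uniform over tight families of class laws.
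\end{abstract}

\section{Introduction}

A step and smooth decomposition separates a continuous field $f^*$ from a signal with $M$ levels, given
\begin{equation}\label{eq:additive}
y_i=f^*(x_i)+\mu^*_{z_i^*}+\varepsilon_i,\qquad i=1,\dots,n.
\end{equation}
\citet{VA23} showed that, without noise, connectivity of the design identifies the labels $z_i^*\in[M]$ however they are placed, as long as the field varies little between neighbors. They read~\eqref{eq:additive} as a non-injective case of nonlinear independent component analysis (ICA), and asked what features of the data can make up for the loss of injectivity.

Their argument uses additivity and the gap between levels. In this paper we give up both, and consider
\begin{equation}\label{eq:model}
y_i=f^*(x_i)\cdot\xi_i,\qquad \xi_i\sim P_{z_i^*}\ \text{ independently}.
\end{equation}
Here $f^*$ is continuous with values in a known Lie group $\G$, which acts on the observation space, possibly nonlinearly. The class laws $P_1,\dots,P_M$ are unknown probability measures. They may overlap, have different shapes and lack moments. Model~\eqref{eq:additive} is the case in which $\G$ consists of translations and the $P_k$ are translates of one law.

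It is not clear that~\eqref{eq:model} determines the field. There need be no visible jumps, and a gradual change in the class proportions can imitate a change in the field. For some groups the field is lost even with one class, since a rotation cannot be read from a spherical Gaussian.

We show that symmetry, suitably defined, is the only obstruction (Theorem~\ref{thm:main}). In particular, suppose that no one-parameter subgroup of a smooth action preserves a probability density, which is already necessary with one class. Then the field is identifiable for any finite number of class densities and any arrangement of labels (Corollary~\ref{cor:dichotomy}). The proof rests on a rigidity theorem: apart from symmetric cases, the group elements that carry a vector of one finite-dimensional space of measures into another such space form a discrete set. Two explanations of the same data differ by a continuous map into this set, and connectedness makes the map constant. A stable version of this argument gives an estimator and finite-sample bounds (Theorem~\ref{thm:rates}).

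\subsection{Applications}

\subsubsection*{Decompositions in Nonlinear ICA}

Take $x$ to be an auxiliary variable such as time. In~\eqref{eq:model} the source switches among hidden regimes while the mixing map drifts, and the map from field and source to observation is not injective. Our results remove the drift without assuming that the source has independent coordinates. What remains is a problem with one fixed mixing map.

\subsubsection*{Decompositions in Medical Image Correction}

Bias fields in magnetic resonance imaging are commonly fitted with Gaussian tissue classes \citep{VL99} or by histogram sharpening \citep{Tu10}. Such a fit can absorb real tissue contrast \citep{Ab26}. Model~\eqref{eq:model} gives each tissue its own unknown intensity law. It also allows a varying offset, or a varying gamma exponent, in addition to the usual gain.

\subsection{Prior Work}

The closest work is \citet{VA23}, from whom we take the use of connectivity to pass from local to global control. Their identifiability theorem concerns the noiseless form of~\eqref{eq:additive}. With noise, they analyze one regression step under a spectral condition on the step signal. Earlier, \citet{KT14} described the candidate fields when the level ratios are known.

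Nonparametric mixtures of regressions have been identified using non-parallel or separated regression curves \citep{KL18,AY21}. When only the proportions depend on the covariate, the conditional laws span a finite-dimensional space, a fact used by \citet{HKS14} and \citet{Ro22}. We use the same fact after undoing the field. \citet{Zh13} combine changing proportions with location-scale changes, by means of kernel mean embeddings. They assume labeled source data and a linear independence condition on the transformed classes.

In nonlinear ICA, measure-preserving maps are a classical source of ambiguity \citep{HP99}. They are usually excluded by structured source families \citep{Kh20,Ki22,Wu26}. \citet{XB23} show that the ambiguities of an injective generative model are exactly the admissible maps that transport one admissible source law to another. In our setting the source laws are unrestricted, and the only constraint is that finitely many of them serve all locations.

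The rigidity theorem is related to the Levi-Civita equation, in which all translates of a function lie in one finite-dimensional space; see \citet{AS16}. Recently \citet{GOR26} proved that an $m$-dimensional space, $m\ge2$, contains at most $m^2-1$ time-frequency shifts of a fixed nonzero function. They also cover the shifts within distance $\epsilon$ of the space by $m^2$ balls of radius $O(\epsilon^{1/m^2})$. Our stability bounds have a similar form. Here, however, the group is arbitrary and the vector being moved changes with the group element, which calls for a different proof.

\section{Identifiability Theory}\label{sec:ident}

Let $(\Xc,d)$ be a metric space. Let $\G$ be a connected finite-dimensional Lie group, with Lie algebra $\gf$, acting continuously on a locally compact, second countable Hausdorff space $\Yc$. We write $g\nu$ for the image of a measure $\nu$ under $g\in\G$. For $\pi$ in the probability simplex $\Delta\subset\R^M$, put $P_\pi=\sum_k\pi_kP_k$.

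A \emph{decomposition} consists of a continuous field $f^*:\Xc\to\G$, finitely many class laws, and an arbitrary map $\pi:\Xc\to\Delta$. It assigns to location $x$ the law
\begin{equation}\label{eq:pop}
Q_x=f^*(x)\,P_{\pi(x)}.
\end{equation}
Deterministic labels correspond to vertices of $\Delta$. A constant element of $\G$ can always be moved from the field to the class laws, so we allow for it.

\begin{defn}[Identifiability]
The field $f^*$ is \emph{identifiable} if every decomposition $(f,P',\pi')$ that gives the same $Q_x$ for all $x$, with any finite number $M'$ of classes, has $f(x)^{-1}f^*(x)$ constant in $x$.
\end{defn}

\begin{defn}[Hidden symmetry]
A finite signed measure $\nu$ is \emph{flow-finite} if, for some nonzero $A\in\gf$, the measures $e^{sA}\nu$, $s\in\R$, span a finite-dimensional space. A nonnegative $\nu$ has a \emph{hidden symmetry} if $A$ can be chosen so that, in addition, $e^{sA}\nu\le C_s\nu$ for every $s$, with $C_s<\infty$.
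\end{defn}

Invariance under a one-parameter subgroup is the simplest hidden symmetry. For rotations of the circle, the density proportional to $1+a\cos\theta$ is flow-finite for all $|a|\le1$, and has a hidden symmetry exactly when $|a|<1$.

\medskip
We can now state the main theorem.

\begin{thm}[Field recovery]\label{thm:main}
Let $\Xc$ be connected, with more than one point, and consider a decomposition~\eqref{eq:pop}.
\begin{enumerate}[(a)]
\item If $P_{\pi(x)}$ has no hidden symmetry for a dense set of $x$, then $f^*$ is identifiable.
\item If $\pi$ is constant on a nonempty open set and the mixture there has a hidden symmetry, then $f^*$ is not identifiable.
\end{enumerate}
In particular, if $\pi$ is locally constant on a dense open set, then $f^*$ is identifiable if and only if no mixture occurring on that set has a hidden symmetry.
\end{thm}

For many groups the condition need not be checked, because it holds for every density.

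\begin{cor}\label{cor:dichotomy}
Let $\G$ act smoothly on a manifold $\Yc$, and let $\Xc$ be as in Theorem~\ref{thm:main}. Exactly one of the following holds.
\begin{enumerate}[(i)]
\item For some nonzero $A\in\gf$, the flow $e^{sA}$ preserves a probability measure with a density. Then identifiability fails already among decompositions with one class.
\item No probability measure with a density is flow-finite. Then the field is identifiable in every decomposition whose class laws have densities.
\end{enumerate}
\end{cor}

\begin{exa}\label{ex:triangular}
Let $\G$ consist of the maps $y\mapsto Sy+b$ on $\R^p$, with $S$ lower triangular and positive on the diagonal. Take $g\ne\mathrm{id}$ and let $j$ be the first coordinate that it changes. Then $g$ fixes $y_{<j}$ and, for almost every $y_{<j}$, acts on $y_j$ as a nontrivial translation or dilation. Almost every orbit therefore tends to infinity under $g$ or $g^{-1}$. By Poincar\'e recurrence, $g$ preserves no probability density, so case (ii) holds. This covers a gain and an offset in each channel. After taking logarithms it also covers $y\mapsto ay^\gamma$ on $(0,\infty)$, with $a,\gamma>0$.
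\end{exa}

Thus hidden labels do not change which Lie group actions are identifiable for all densities. The next example shows that this fails for general groups of transformations.

\begin{exa}
Allow all increasing homeomorphisms of $(0,1)$. None but the identity preserves a positive density, so the field is unique among one-class decompositions with such densities. However, for $x\in[0,1]$, the map $y\mapsto(1-x)y+xy^2$ sends the mixture $(1-x)\,\mathrm{Unif}+x\,\mathrm{Beta}(2,1)$ to the uniform law. With two classes, this field cannot be told from a constant one.
\end{exa}

The theory does extend to an infinite-dimensional group that is common in generative modeling. An \emph{affine autoregressive flow} is a map of $\R^p$ of the form
\[
y_j=a_j(\xi_{<j})\,\xi_j+b_j(\xi_{<j}),\qquad j=1,\dots,p,
\]
with arbitrary continuous functions $a_j>0$ and $b_j$. We call a field of such maps continuous if $a_j$ and $b_j$ are jointly continuous in $(x,\xi_{<j})$.

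\begin{prop}[Autoregressive mixing]\label{prop:flow}
Let $\Xc$ be connected and separable, and let the class laws have positive densities on $\R^p$. Then a continuous field of affine autoregressive flows is identifiable among all such fields.
\end{prop}

For translations the discrete set of ambiguities can be bounded sharply, which gives a result on finite point clouds $X=\{x_i\}_{i=1}^n$. Following \citet{VA23}, let $G_\rho(X)$ be the graph joining $i$ and $j$ when $d(x_i,x_j)\le\rho$, and let $\rho_{\min}$ be the least $\rho$ for which it is connected. Moduli of continuity $\omega$ are taken to be nondecreasing.

\begin{prop}[Additive mixing]\label{prop:additive}
Let $\G=\R^p$ act on $\R^p$ by translation. For any probability measures $P_1,\dots,P_M$ and $P'_1,\dots,P'_{M'}$, there are points $\mu_k,\mu'_\ell\in\R^p$ such that
\begin{equation}\label{eq:diffset}
\{g: gP_\pi=P'_{\pi'}\text{ for some }\pi,\pi'\}\subseteq\{\mu'_\ell-\mu_k: k\in[M],\ \ell\in[M']\}.
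\end{equation}
Hence, if two decompositions with fields $f^*,f$ of modulus $\omega$ give the same laws on $X$, then
\[
\max_{i,j}\|(f^*-f)(x_i)-(f^*-f)(x_j)\|\le2(MM'-1)\,\omega(\rho_{\min}).
\]
The constant is attained for all $M$ and $M'$.
\end{prop}

The right side of~\eqref{eq:diffset} is the ambiguity set of two noiseless step signals. In the worst case, arbitrary class laws are therefore no more ambiguous than point masses.

\section{Methods and Optimization}\label{sec:methods}

We return to~\eqref{eq:model}, with one observation per site and deterministic labels. Give $\G$ a left-invariant Riemannian distance $d_\G$. We assume that $M$ is known, that $f^*$ takes values in a known compact set $\Kc\subset\G$, and that it has a known modulus $\omega$.

Measures are compared through a feature map $\Phi$ from $\Yc$ to the unit ball of a real Hilbert space. Unless stated otherwise, $\Phi$ is the map of Lemma~\ref{lem:features}, which depends only on the group action. Write
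\begin{equation}\label{eq:transform}
F_\nu(g)=\int\Phi(g\cdot y)\,\nu(dy),\qquad F_k=F_{P_k},\qquad F_\pi=\sum_k\pi_kF_k.
\end{equation}
Let $L\ge1$ be a Lipschitz constant of $(h,g)\mapsto\Phi(h^{-1}g\cdot y)$ in each variable on $\Kc$, valid for all $y$. Let $\Kc_n\subseteq\Kc$ be a $1/n$-net of size $O(n^{\dim\G})$. Fix $\rho\ge\rho_{\min}$, and put $B_i=\{j:d(x_i,x_j)\le\rho\}$ and $m=\min_i|B_i|$. The accuracy of local averaging is
\begin{equation}\label{eq:eps}
\epsilon=L\Bigl(\omega(\rho)+\frac2n\Bigr)+\frac{1+\sqrt{2\log(n^2|\Kc_n|)}}{\sqrt m}\;\asymp\;\omega(\rho)+\sqrt{\frac{\log n}{m}}.
\end{equation}

\paragraph{\textsc{RankLink} Algorithm.} The algorithm looks for a connected family of local corrections after which the data have rank at most $M$.
\begin{enumerate}
\item For each pair $(i,h)\in[n]\times\Kc_n$, form $u(i,h)=|B_i|^{-1}\sum_{j\in B_i}\Phi(h^{-1}\cdot y_j)$.
\item For each subspace $W$ spanned by at most $M$ of these vectors, keep the pairs with $\dist(u(i,h),W)\le(M+1)\epsilon$. Join kept pairs $(i,h)$ and $(j,h')$ when $d(x_i,x_j)\le\rho$ and $d_\G(h,h')\le\epsilon$.
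\item Stop at the first connected component that contains a pair $(i,\fh_i)$ for every $i$, and return $(\fh_i)_{i=1}^n$.
\end{enumerate}
For fixed $M$ and $\G$, this takes polynomially many arithmetic operations, group and distance operations, and evaluations of the kernel $\langle\Phi(y),\Phi(y')\rangle$.

\subsection{Finite-sample Analysis}\label{sec:finite}

The corrected observation at site $i$ is $\fh_i^{-1}f^*(x_i)\cdot\xi_i$. We measure how far the remaining distortion is from a constant:
\[
\err(\fh)=\max_{i,j}d_\G\bigl(\fh_i^{-1}f^*(x_i),\,\fh_j^{-1}f^*(x_j)\bigr).
\]
From now on $\pi^{(i)}\in\Delta$ denotes the label proportions in $B_i$.

For $A\in\gf$, let $(AF)(g)=\frac{d}{ds}F(ge^{sA})|_{s=0}$. We call the class laws \emph{first-order independent} if the functions $F_k$ and $AF_k$, with $k\in[M]$ and $A$ running over a basis of $\gf$, are linearly independent. When $s\mapsto e^{sA}P_k$ is differentiable in total variation, this says that the class laws and their derivatives are linearly independent, a condition of the type introduced by \citet{Ch95}. It holds for distinct nondegenerate Gaussians on $\R$ under gain and offset.

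\begin{thm}[Field estimation]\label{thm:rates}
In the setting of this section, for any labels $z^*\in[M]^n$, with probability at least $1-1/n$ the algorithm returns an estimate and the following hold.
\begin{enumerate}[(a)]
\item If no $P_\pi$ with $\pi\in\Delta$ is flow-finite, then $\err(\fh)\le C\epsilon^\alpha$. The constants $C$ and $\alpha\in(0,1]$ depend only on the action, $d_\G$, $\Phi$, $\Kc$ and the class laws.
\item Suppose in addition that the class laws are first-order independent, and that some $M$ of the vectors $\pi^{(i)}$ form a matrix with least singular value at least $\kappa>0$. Then $\err(\fh)\le C\epsilon$, where $C$ also depends on $\kappa$.
\item Let $\G=\Yc=\R$, acting by translation, and run the algorithm with $\Phi(y)=(t\mapsto e^{\ii ty})\in L^2[0,1]$ and $L=1$. If every class law gives mass at least $7/8$ to $[-\frac12,\frac12]$ and $\epsilon\le c_M$, then
\[
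\err(\fh)\le C_M\,\epsilon^{1/M^2},
\]
where $c_M,C_M>0$ depend only on $M$.
\end{enumerate}
\end{thm}

Part (a) applies to all class densities in case (ii) of Corollary~\ref{cor:dichotomy}. In part (c), any tight family of class laws meets the mass condition after a change of units.

\begin{exa}
Let $X$ be a regular grid in $[0,1]^q$ and $\omega(t)=t^\beta$, with $0<\beta\le1$. Choosing $\rho\asymp(\log n/n)^{1/(2\beta+q)}$ gives $\epsilon\asymp(\log n/n)^{\beta/(2\beta+q)}$. All three bounds are then polynomial in $n$. The bound in (b) is the minimax sup-norm rate for regression with Gaussian noise and no step component \citep{St82}.
\end{exa}

Labels need a further assumption, since a mixture with constant proportions looks like a single class. We use an anchor condition of the kind familiar from nonnegative matrix factorization \citep{DS03}. Choose the $M$ vectors among the $u(i,\fh_i)$ that span the largest volume. Regress each $u(i,\fh_i)$ on them, and let $\widehat z_i$ be the index of the largest coefficient.

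\begin{cor}[Cluster recovery]\label{cor:labels}
In Theorem~\ref{thm:rates}(a), suppose that the class laws are linearly independent and that each class fills at least one ball $B_i$. There is $c>0$, with the same dependence as $C$, such that if $\epsilon\le c$ the following holds with probability at least $1-1/n$. Up to one permutation of $[M]$, we have $\widehat z_i=z_i^*$ at every site whose own class makes up at least two thirds of $B_i$.
\end{cor}

\section{Conclusion}

On a connected domain, the fact that there are finitely many classes is enough to determine a continuous Lie group field, unless the local mixtures have a hidden symmetry. Additivity, level gaps and a noise model are not needed. When no mixture is flow-finite, the same mechanism gives polynomial rates from a single noisy image.

Some questions remain. The exponent in Theorem~\ref{thm:rates}(a) is not explicit, and we do not know whether $1/M^2$ is optimal in (c). The search over subspaces is polynomial but of high degree, so a practical method would need a faster version. We have also assumed throughout that the group action is known.

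\appendix

\section{Identifiability Proofs}

We use the following published results. Analytic always means real analytic.
\begin{enumerate}[(T1)]
\item In a strongly continuous representation of a Lie group on a Banach space, the vectors with analytic orbit maps are dense \citep{Ne59}.
\item The ring of germs of analytic functions along a compact Euclidean cube is Noetherian \citep{Fr67}. Hence any family of such functions has the same common zeros in the cube as some finite subfamily.
\item Call a set \emph{definable} if it is first-order definable from polynomials and from analytic functions restricted to compact cubes. Any finite collection of definable sets admits a compatible analytic cell decomposition. A definable family of finite sets has bounded cardinality. If $\psi,\sigma\ge0$ are continuous and definable on a compact set and $\sigma=0$ implies $\psi=0$, then $\psi\le C\sigma^\alpha$ for some $C,\alpha>0$. The last statement is the \L{}ojasiewicz inequality. See \citet{DM96}.
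\item Let $\hf$ be a finite-dimensional real Lie algebra and $\Nc$ an $\hf$-module generated by a finite-dimensional subspace $V$. Let $\Nc_r$ be spanned by products of at most $r$ elements of $\hf$ applied to $V$. Then $\gr\Nc=\bigoplus_r\Nc_r/\Nc_{r-1}$ is a module over the symmetric algebra $S(\hf)$, and the radical $\mathcal J$ of its annihilator is closed under the Poisson bracket \citep{Ga81}. In particular, $\mathcal J\cap\hf$ is a Lie subalgebra.
\item A path-connected subgroup of a Lie group is a connected Lie subgroup \citep{Ya50}. Its Lie algebra contains the velocity at the identity of every smooth curve lying in it.
\end{enumerate}

The first step replaces measures, which may be very irregular, by analytic functions.

\begin{lem}\label{lem:features}
There are $\phi_j\in C_0(\Yc)$, with $\sum_j\|\phi_j\|_\infty^2\le1$, such that $\Phi=(\phi_j)_j:\Yc\to\ell^2$ and the transform~\eqref{eq:transform} have these properties.
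\begin{enumerate}[(i)]
\item Each coordinate of $F_\nu$ is analytic on $\G$. For each $g$, the map $\nu\mapsto F_\nu(g)$ is injective on finite signed measures.
\item The map $g\mapsto\Phi(g\cdot y)$ is $C^2$, with derivatives bounded on compact sets uniformly in $y$.
\item For $h$ in a dense subgroup of $\G$, each $\phi_j\circ h$ is a multiple of some $\phi_{j'}$.
\end{enumerate}
\end{lem}

\begin{proof}
The action of $\G$ on the separable space $C_0(\Yc)$ is strongly continuous. By (T1), there is a countable dense family of functions $\phi$ for which $g\mapsto\phi\circ g$ is analytic. Close this family under composition with a countable dense subgroup, which preserves analyticity. Scale the $j$th function so that its sup norm, and the first two derivatives of its orbit map on the ball of radius $j$ in $\G$, are at most $2^{-j}$. If $F_\nu(g)=0$, then $g\nu$ annihilates a dense subspace of $C_0(\Yc)$, so $\nu=0$.
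\end{proof}

Theorem~\ref{thm:main} will follow from the next result.

\begin{thm}[Rigidity]\label{thm:rigid}
Let $\nu_1,\dots,\nu_M$ and $\nu'_1,\dots,\nu'_{M'}$ be finite signed measures on $\Yc$. There is a closed discrete set $Z\subset\G$ such that, whenever $g\notin Z$ and
\begin{equation}\label{eq:coincide}
g\sum_ka_k\nu_k=\sum_\ell b_\ell\nu'_\ell
\end{equation}
with real coefficients, the measure $\sum_ka_k\nu_k$ is flow-finite. If all the measures and coefficients are nonnegative, it has a hidden symmetry.
\end{thm}

\begin{proof}
\emph{Step 1: an analytic curve of solutions.} By scaling, we may assume that all coefficients lie in $[-1,1]$. Cover $\G$ by a locally finite family of compact cubes in analytic charts. By Lemma~\ref{lem:features}, equation~\eqref{eq:coincide} is equivalent to $\sum_ka_kF_{\nu_k}(g)=\sum_\ell b_\ell F_{\nu'_\ell}(\mathrm{id})$. This is a countable system of analytic equations in $(g,a,b)$. Over each cube, its solution set is definable by (T2).

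Partition that set into finitely many analytic cells, with the coordinates of $g$ listed first, so that each $a_k$ and $b_\ell$ has constant sign on each cell. Some cells project to a single point of $\G$. Let $Z$ consist of these points, over all cubes. It is locally finite, hence closed and discrete.

Every other cell projects submersively onto a cell of positive dimension. A solution with $g\notin Z$ is therefore the value at $t=0$ of an analytic curve of solutions $(g_t,a(t),b(t))$, defined on an open interval $I$. Along this curve the coefficients keep their signs, and
\[
A_t:=g_t^{-1}\dot g_t\in\gf\quad\text{satisfies}\quad A_0\ne0.
\]
Put $\nu(t)=\sum_ka_k(t)\nu_k$ and $E_t=F_{\nu(t)}$. Taking transforms in~\eqref{eq:coincide} gives
\begin{equation}\label{eq:curve}
E_t(hg_t)=\sum_\ell b_\ell(t)F_{\nu'_\ell}(h),\qquad h\in\G,\ t\in I.
\end{equation}
We may assume $\nu(0)\ne0$, since otherwise there is nothing to prove.

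\emph{Step 2: eliminating the second family.} The operators $F\mapsto AF$ make the space of sequences of analytic functions on $\G$ a $\gf$-module. Let $\hf$ be the Lie algebra generated by $\{A_t:t\in I\}$, and let $V=\spn\{E_t:t\in I\}$, which has dimension at most $M$. Define $\Nc$ and $\Nc_r$ from $\hf$ and $V$ as in (T4). All $t$-derivatives of $A_t$ lie in $\hf$, and all $t$-derivatives of $E_t$ lie in $V$.

Choose a basis of $\spn\{1,b_1,\dots,b_{M'}\}$, of size $R\ge1$. Taking the Wronskian of this basis with one more function defines an operator $\sum_{r=0}^Rc_r(t)\partial_t^r$ that annihilates every $b_\ell$. Its leading coefficient is the Wronskian of linearly independent analytic functions, so it vanishes only on a discrete set $I_0$.

Apply this operator to~\eqref{eq:curve}. The chain rule gives $\frac{d}{dt}[E_t(hg_t)]=[(\partial_t+A_t)E_t](hg_t)$, and likewise for higher derivatives. Since $h$ is arbitrary,
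\[
\sum_{r=0}^Rc_r(t)(\partial_t+A_t)^rE_t=0.
\]
When this is expanded, every term except $c_R(t)A_t^RE_t$ has at most $R-1$ factors from $\hf$. Hence
\begin{equation}\label{eq:symbol}
A_t^RE_t\in\Nc_{R-1}\qquad\text{for }t\notin I_0.
\end{equation}

\emph{Step 3: $\Nc$ is finite-dimensional.} Let $\mathfrak p$ be a prime ideal of $S(\hf)$ containing the annihilator of $\gr\Nc$. We claim that $A_t\in\mathfrak p$ for all $t$. If not, the analytic curve $A_t$ meets the linear subspace $\mathfrak p\cap\hf$ only for $t$ in a discrete set $I_1$. By continuity, the $E_t$ with $t\notin I_0\cup I_1$ still span $V$. Choose a basis $E_{t_1},\dots,E_{t_q}$ among them.

The module $\gr\Nc$ is generated by this basis over the commutative ring $S(\hf)$. By~\eqref{eq:symbol}, it is annihilated by $A_{t_1}^R\cdots A_{t_q}^R$. This product lies in $\mathfrak p$ although none of its factors does, which is a contradiction.

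It follows that every $A_t$ lies in the radical $\mathcal J$. By (T4), $\mathcal J\cap\hf$ is a Lie algebra, so it equals $\hf$. A power of each basis element of $\hf$ thus annihilates the finitely generated module $\gr\Nc$. Hence $\gr\Nc$, and with it $\Nc$, is finite-dimensional.

Let $D$ be the restriction of $A_0$ to $\Nc$. The function $r\mapsto(e^{(s-r)D}E_0)(he^{rA_0})$ has derivative zero, so
\[
F_{e^{sA_0}\nu(0)}(h)=E_0(he^{sA_0})=(e^{sD}E_0)(h).
\]
The transforms of all the measures $e^{sA_0}\nu(0)$ therefore lie in $\Nc$. By injectivity, $\nu(0)$ is flow-finite along $A_0$.

\emph{Step 4: the nonnegative case.} Write $\lambda\sim\lambda'$ if each of two nonnegative measures is bounded by a multiple of the other. Since the coefficients keep their signs, $\nu(t)\sim\nu(0)$. The same holds for the right sides of~\eqref{eq:coincide}, so $g_t\nu(0)\sim g_t\nu(t)\sim g_0\nu(0)$. The curve $g_0^{-1}g_t$ thus lies in the subgroup $H=\{h:h\nu(0)\sim\nu(0)\}$. By (T5), applied to the path component of the identity in $H$, we have $e^{sA_0}\in H$ for all $s$. This is the required domination.
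\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dichotomy}}

For part (a), let $(f,P',\pi')$ give the same laws, and put $g(x)=f(x)^{-1}f^*(x)$. Then $g(x)P_{\pi(x)}=P'_{\pi'(x)}$. By Theorem~\ref{thm:rigid}, $g(x)\in Z$ on a dense set, and hence everywhere because $Z$ is closed. A continuous map from a connected space to a discrete set is constant.

For part (b), let $\nu$ be the mixture on the open set $O$, and let $U=\spn\{e^{sA}\nu:s\in\R\}$, with $A$ as in the definition of hidden symmetry. The space $U$ has a finite basis of measures bounded by multiples of $\nu$. So, within the affine space of elements of $U$ with total mass one, a neighborhood of $\nu$ consists of probability measures. Choose a simplex in this neighborhood that has $\nu$ in its interior. By continuity it contains $e^{sA}\nu$ for $0\le s\le s_0$, with some $s_0>0$.

Take a nonconstant continuous $s:\Xc\to[0,s_0]$ that vanishes off $O$, and set $f(x)=f^*(x)e^{-s(x)A}$. Add the vertices of the simplex to the list of class laws. On $O$ we have $Q_x=f(x)\,e^{s(x)A}\nu$, and $e^{s(x)A}\nu$ is a mixture of the new classes. Off $O$ nothing changes. This is a second decomposition, and $f^{-1}f^*$ is not constant. \qed

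\medskip
For the corollary, an invariant measure is flow-finite, so the two cases are exclusive. Conversely, let a probability measure $\nu$ with a density be flow-finite along $A$, and let $U$ be the span of its orbit. The flow acts on $U$ by total variation isometries, so its closure in $GL(U)$ is a compact group. This group maps $\nu$ to probability measures. Averaging over it gives an invariant probability measure in $U$, and every element of $U$ has a density. So one of the cases holds.

In case (i), use the invariant measure as the only class; the fields $f^*(x)$ and $f^*(x)e^{s(x)A}$ give the same laws. In case (ii), apply Theorem~\ref{thm:main}(a). \qed

\subsection{Proof of Proposition~\ref{prop:flow}}

Continuous fields of affine autoregressive flows are closed under composition and inversion. Put $g(x)=f(x)^{-1}f^*(x)$, so that $g(x)P_{\pi(x)}=P'_{\pi'(x)}$. Applying $g(x_0)^{-1}$ to both sides, we may assume $g(x_0)=\mathrm{id}$ at some point $x_0$. The flows preserve Lebesgue null sets, by Fubini's theorem. Hence each $P'_\ell$ that ever receives positive weight has a density, and we discard the others.

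Suppose inductively that every $g(x)$ fixes the first $j-1$ coordinates, which we denote by $w$. Then $g(x)$ acts on coordinate $j$ by an increasing affine map $g_w(x)$, which is continuous in $(w,x)$. Take the marginal densities of the classes on the first $j$ coordinates, and let $\nu_{k,w}$ and $\nu'_{\ell,w}$ be their sections at $w$. For almost every $w$ these are finite measures with densities on $\R$, every $\nu_{k,w}$ is nonzero, and
\[
g_w(x)\sum_k\pi_k(x)\nu_{k,w}=\sum_\ell\pi'_\ell(x)\nu'_{\ell,w}
\]
for all $x$ in a fixed countable dense set.

By Example~\ref{ex:triangular} with $p=1$, the sum on the left is not flow-finite for the affine group of the line. Theorem~\ref{thm:rigid} and connectedness show that $g_w(x)$ is constant in $x$, so it is the identity. Continuity extends this to all $w$ and completes the induction. \qed

\subsection{Proof of Proposition~\ref{prop:additive}}

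Take finitely many elements $g_1,\dots,g_N$ of the left side of~\eqref{eq:diffset}, with corresponding weight vectors $\theta_j\in\R^M$ and $\theta_j'\in\R^{M'}$. Let $\mathcal R$ be the integral domain of finite sums $\sum_\lambda c_\lambda e^{\ii\langle\lambda,t\rangle}$, with $\lambda\in\R^p$ and $c_\lambda\in\mathbb C$. The \emph{degree} of a nonzero element is its lexicographically largest frequency $\lambda$. Over the fraction field of $\mathcal R$, consider the linear forms
\[
\ell_j(v,w)=e^{\ii\langle g_j,t\rangle}\,\theta_j^\T v-(\theta_j')^\T w,\qquad j=1,\dots,N.
\]

No form $\theta_j^\T v$ vanishes on their common kernel. Otherwise $q\,\theta_j^\T v=\sum_ir_i\ell_i(v,w)$ identically, for some $q,r_i\in\mathcal R$ with $q\ne0$. Evaluate at $t$, and substitute for $v$ and $w$ the characteristic functions of the two families of classes. The right side is zero. On the left, $\theta_j^\T v$ becomes a characteristic function, which is nonzero near $t=0$. So the analytic function $q$ vanishes on an open set, a contradiction.

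A vector space over an infinite field is not a finite union of proper subspaces. After clearing denominators, we obtain a kernel vector $(v,w)$ with entries in $\mathcal R$ and all $\theta_j^\T v\ne0$. Then
\[
g_j=\deg\bigl((\theta_j')^\T w\bigr)-\deg\bigl(\theta_j^\T v\bigr).
\]
Elements of distinct degrees are linearly independent over $\mathbb C$. The two degrees above therefore take at most $M'$ and $M$ values. In particular the left side of~\eqref{eq:diffset} has at most $MM'$ elements, and applying the argument to all of them proves the inclusion.

On $X$, the difference $f^*-f$ thus takes at most $MM'$ values. It changes by at most $2\omega(\rho_{\min})$ along each edge of the connected graph $G_{\rho_{\min}}(X)$. Any two values are linked by at most $MM'-1$ such changes, which gives the bound.

For sharpness it suffices to take $p=1$. Let $X=\{0,\dots,MM'-1\}$, $\omega(t)=t$, $f^*(x)=x$ and $f(x)=-x$. Write $x=a+Mb$ with $0\le a<M$ and $0\le b<M'$. Use the point mass at $-2a$ in the first decomposition and at $2Mb$ in the second. Both give the observation $x-2a$, while $f^*-f$ has range $2(MM'-1)$. \qed

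\section{Supplement to Section~\ref{sec:finite}}

\subsection{Two Stability Lemmas}

\begin{lem}\label{lem:stable}
Suppose that no $P_\pi$ with $\pi\in\Delta$ is flow-finite, and let $\Kc'\subset\G$ be compact. There are $N$, $C$ and $\alpha\in(0,1]$ such that, for every subspace $W\subset\ell^2$ of dimension at most $M$ and every $\eta>0$, the set
\[
\{g\in\Kc':\dist(F_\pi(g),W)\le\eta\text{ for some }\pi\in\Delta\}
\]
is covered by $N$ balls of radius $C\eta^\alpha$.
\end{lem}

\begin{proof}
It suffices to treat $\eta\le1$ and a compact cube $\Kc'$ in an analytic chart. For $s=(g,\pi)\in\Kc'\times\Delta$, write $F(s)=F_\pi(g)$, and let $F^J(s)$ be its first $J$ coordinates. Linear dependence is expressed by the vanishing of analytic minors. By (T2), we can choose $J$ so that any collection of at most $M+1$ vectors $F(s)$ is dependent exactly when the vectors $F^J(s)$ are.

For $s_1,\dots,s_M$, let $Z(s_1,\dots,s_M)$ be the set of $g\in\Kc'$ such that $F^J(g,\pi)\in\spn\{F^J(s_\ell)\}_\ell$ for some $\pi\in\Delta$. By the choice of $J$ and injectivity of the transform, $gP_\pi$ then lies in the span of the $M$ measures determined by the $s_\ell$. Theorem~\ref{thm:rigid} shows that $Z(s_1,\dots,s_M)$ is finite. These sets form a definable family, so by (T3) they all have fewer than $N$ elements, for some $N\ge2$.

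For $s_1,\dots,s_N$, with group components $g_1,\dots,g_N$, let $\sigma$ be the Frobenius distance from the matrix with columns $F^J(s_j)$ to the matrices of rank at most $M$. This is continuous and definable. If $\sigma=0$, all the $g_j$ lie in one of the sets above, so two of them coincide. The \L{}ojasiewicz inequality, applied in the chart, gives
\[
\min_{i\ne j}d_\G(g_i,g_j)\le C\sigma^\alpha.
\]
If each $F(s_j)$ is within $\eta$ of $W$, then $\sigma\le\sqrt N\eta$. So, after enlarging $C$, any $N$ points of the set in the lemma include two within distance $C\eta^\alpha$. A maximal subset with larger pairwise distances supplies the centers of the cover.
\end{proof}

For scalar translations, a Wronskian replaces the \L{}ojasiewicz inequality and gives uniform constants.

\begin{lem}\label{lem:uniform}
Let $N=M^2+1$. There are $c,\delta_0>0$, depending only on $M$, with the following property. Let $0<\delta\le\delta_0$, let $g_1,\dots,g_N\in[0,2N\delta]$ be pairwise at least $\delta$ apart, and let $\theta_j,\theta'_j\in\R^M$. Suppose that for each $t$ in a set $T\subseteq[0,1]$ of measure at least $1/2$ there are $v,w\in\mathbb C^M$ with
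\[
\operatorname{Re}\theta_j^\T v\ge\tfrac12,\qquad|\theta_j^\T v|\le1,\qquad\bigl|e^{\ii g_jt}\,\theta_j^\T v-(\theta'_j)^\T w\bigr|\le\eta\qquad\text{for all }j.
\]
Then $\eta\ge c\,\delta^{M^2}$.
\end{lem}

\begin{proof}
All constants depend only on $M$. We first replace $v$ and $w$ by polynomials in $t$. Let $e_j(t)$ be the Taylor polynomial of $e^{\ii g_jt}$ of degree $M^2$. On $[0,1]$, the remainder and its first $2M$ derivatives are at most $C\delta^{M^2+1}$. Put $\eta'=\eta+C\delta^{M^2+1}$.

For $t\in T$, consider the polyhedron of $(v,w)\in\R^{4M}$ on which, for all $j$, $\operatorname{Re}\theta_j^\T v\ge\frac12$ and the real and imaginary parts of $e_j(t)\theta_j^\T v-(\theta'_j)^\T w$ lie in $[-\eta',\eta']$. It is nonempty, so it contains a basic solution: some variables are zero, and the rest solve a nonsingular square system of tight constraints. There are boundedly many choices of this system. One of them therefore gives a feasible point for all $t$ in a set $T'\subseteq[0,1]$ of measure at least $c$.

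Apply Cramer's rule and multiply through by the determinant. This gives polynomial vectors $v(t),w(t)$ of bounded degree such that $a_j=\theta_j^\T v$ and $b_j=(\theta'_j)^\T w$ satisfy
\[
a_j(t)\ne0,\qquad|e_j(t)a_j(t)-b_j(t)|\le3\eta'|a_j(t)|\qquad\text{on }T'.
\]
Scale each pair $(a_j,b_j)$ so that $\|a_j\|_{L^2[0,1]}=1$. By the Remez inequality, the supremum of a polynomial of bounded degree on $[0,1]$ is at most a constant times its supremum on $T'$. Since all norms on such polynomials are equivalent,
\begin{equation}\label{eq:smallres}
\bigl|\partial_t^r\bigl(e^{\ii g_jt}a_j(t)-b_j(t)\bigr)\bigr|\le C\eta'\qquad\text{for }t\in[0,1],\ r\le2M.
\end{equation}

Let $\chi_1,\dots,\chi_p$ and $\psi_1,\dots,\psi_q$ be orthonormal bases of $\spn\{a_j\}$ and $\spn\{b_j\}$, so that $p,q\le M$. The product of Wronskians $\Wr(\chi)\Wr(\psi)$ is a nonzero polynomial, where an empty Wronskian is $1$. Orthonormal systems of bounded degree form a compact set, so this product has modulus at least $c$ at some $t_0\in[0,1]$. Define
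\[
R(g)=e^{-\ii pgt_0}\Wr(\psi_1,\dots,\psi_q,e^{\ii gt}\chi_1,\dots,e^{\ii gt}\chi_p)(t_0).
\]
Near $t_0$, let $\mathcal L$ be the monic differential operator of order $q$ that annihilates the $\psi_\ell$. Row operations give $\Wr(\psi,u_1,\dots,u_p)=\Wr(\psi)\Wr(\mathcal Lu_1,\dots,\mathcal Lu_p)$ for any smooth $u_k$. Moreover, $e^{-\ii gt}\mathcal L(e^{\ii gt}\chi_k)$ is a polynomial in $g$ with leading term $(\ii g)^q\chi_k$, and a common factor $e^{\ii gt}$ comes out of a Wronskian of size $p$ as $e^{\ii pgt}$. Hence $R$ is a polynomial of degree $pq\le M^2$, with leading coefficient $\ii^{pq}\Wr(\chi)(t_0)\Wr(\psi)(t_0)$.

Lagrange interpolation at $pq+1$ of the points $g_j$ shows that $|R(g_j)|\ge c\,\delta^{M^2}$ for some $j$. On the other hand, the matrix defining $R(g_j)$ has bounded entries. By~\eqref{eq:smallres}, it maps a coefficient vector of norm at least one to a vector of norm at most $C\eta'$. So $|R(g_j)|\le C\eta'$, and the claim follows for small $\delta_0$.
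\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

\emph{Concentration.} Each $u(i,h)$ is an average of at least $m$ independent vectors of norm at most one. Its expected distance from its mean is at most $m^{-1/2}$. By the bounded differences inequality, the distance exceeds $m^{-1/2}+t$ with probability at most $e^{-mt^2/2}$. The mean is within $L\omega(\rho)$ of $F_{\pi^{(i)}}(h^{-1}f^*(x_i))$.

Choose $h_i\in\Kc_n$ within $1/n$ of $f^*(x_i)$. A union bound shows that, with probability at least $1-1/n$, for all $i$ and $h$,
\begin{equation}\label{eq:event}
\|u(i,h)-F_{\pi^{(i)}}(h^{-1}f^*(x_i))\|\le\epsilon,\qquad\|u(i,h_i)-F_{\pi^{(i)}}(\mathrm{id})\|\le\epsilon.
\end{equation}
We work on this event.

\emph{The algorithm stops.} The vectors $F_{\pi^{(i)}}(\mathrm{id})$ span a space of dimension at most $M$. Choose a basis of largest volume among them. By Cramer's rule, all the others have coefficients in $[-1,1]$. Let $W$ be spanned by the corresponding $u(i,h_i)$. By~\eqref{eq:event}, every $u(i,h_i)$ is within $(M+1)\epsilon$ of $W$. Neighbors in $G_\rho(X)$ satisfy $d_\G(h_i,h_j)\le\omega(\rho)+2/n\le\epsilon$. So the pairs $(i,h_i)$ all lie in one component.

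\emph{Reduction to a covering.} Now let $W$ be the subspace at which the algorithm stops. Let $\Gamma\subseteq\Kc^{-1}\Kc$ consist of the elements $g=h^{-1}f^*(x_i)$, as $(i,h)$ runs over the accepted component. Write $D$ for its diameter, so that $\err(\fh)\le D$. Each such $g$ satisfies
\begin{equation}\label{eq:nearW}
\dist(F_{\pi^{(i)}}(g),W)\le(M+2)\epsilon.
\end{equation}
Group operations are Lipschitz on compact sets, so any two points of $\Gamma$ are joined by a chain in $\Gamma$ with steps at most $C\epsilon$. If $\Gamma$ is covered by $N$ balls of radius $\delta$, we can skip ahead along the chain to its last visit to each ball, as in the path argument of \citet{VA23}. This gives
\begin{equation}\label{eq:chain}
D\le N(2\delta+C\epsilon).
\end{equation}
So far we have used only that $\Phi$ is bounded and Lipschitz, so the argument also applies to the map in (c).

\emph{Part (a).} Combine Lemma~\ref{lem:stable} with~\eqref{eq:nearW} and~\eqref{eq:chain}. The case $\epsilon>1$ is trivial by compactness.

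\emph{Part (b).} By compactness we may assume that $\epsilon$ is small, and then $D$ is small by (a). For $g_0\in\G$, define a linear map $\Lambda_{g_0}$ on $\R^M\oplus(\gf\otimes\R^M)$ by
\[
\Lambda_{g_0}(\pi,A\otimes\pi')=F_\pi(g_0)+(AF_{\pi'})(g_0).
\]
This map is injective. Indeed, suppose that a combination of the $F_k$ and $AF_k$ vanishes at $g_0$. By Lemma~\ref{lem:features}(iii) it vanishes at $hg_0$ for a dense set of $h$, hence everywhere, and first-order independence applies. By continuity, the left inverses of $\Lambda_{g_0}$ can be taken uniformly bounded over $\Kc^{-1}\Kc$.

Fix $g_0\in\Gamma$ and write each $g\in\Gamma$ as $g_0e^A$, with $|A|\le CD$. Taylor's theorem gives $F_\pi(g)=\Lambda_{g_0}(\pi,A\otimes\pi)+O(D^2)$. By~\eqref{eq:nearW}, the vectors $w=(\pi,A\otimes\pi)$ coming from the accepted pairs lie within $\eta=C(\epsilon+D^2)$ of a subspace of dimension at most $M$.

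The component contains a pair for each of the $M$ sites in the hypothesis. Call the resulting vectors $w_\ell=(\theta_\ell,A_\ell\otimes\theta_\ell)$, so that $(\theta_1,\dots,\theta_M)$ has least singular value at least $\kappa$. For any other $w$, write $\pi=\sum_\ell\gamma_\ell\theta_\ell$. Then $\sum_\ell\gamma_\ell=1$, $|\gamma|\le1/\kappa$, and
\[
w-\sum_\ell\gamma_\ell w_\ell=(0,E),\qquad E=\sum_\ell\gamma_\ell(A-A_\ell)\otimes\theta_\ell.
\]
The $M+1$ vectors $w_1,\dots,w_M,(0,E)$ lie within $C\eta$ of a space of dimension at most $M$. So some combination of them, with a unit coefficient vector, has norm at most $C\eta$. Its first block shows that the coefficients of the $w_\ell$ are $O(\eta)$. The remaining coefficient then has modulus at least $1/2$, and $|E|\le C\eta$.

Since $|E|^2\ge\kappa^2\sum_\ell\gamma_\ell^2|A-A_\ell|^2$ and some $\gamma_\ell\ge1/M$, we get $|A-A_\ell|\le C\eta$ for that $\ell$. Thus $M$ balls of radius $C\eta$ cover $\Gamma$, and~\eqref{eq:chain} gives $D\le C(\epsilon+D^2)$. As $D$ is small, $D\le2C\epsilon$.

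\emph{Part (c).} The characteristic functions $\varphi_k$ of the classes satisfy $\operatorname{Re}\varphi_k\ge\frac78\cos\frac12-\frac18>\frac12$ on $[0,1]$. Chains in $\Gamma\subset\R$ have steps at most $2\epsilon$. Put $N=M^2+1$ and $\delta=C'\epsilon^{1/M^2}$, with $C'\ge2$ to be chosen. For small $\epsilon$ we have $2\epsilon\le\delta\le\delta_0$.

Suppose $D>2N\delta$, and let $g_0=\min\Gamma$. For each $j\in[N]$, the set $\Gamma$ contains a point $g_0+g_j$ with $g_j\in[(2j-2)\delta,(2j-1)\delta]$. Let $\theta_j$ be the proportions at its site, and let $w_1,\dots,w_M$ span $e^{-\ii g_0t}W$ over $\R$. By~\eqref{eq:nearW}, there are $\theta'_j\in\R^M$ with
\[
\int_0^1\bigl|e^{\ii g_jt}\theta_j^\T\varphi(t)-(\theta'_j)^\T w(t)\bigr|^2dt\le(M+2)^2\epsilon^2.
\]
By Markov's inequality, Lemma~\ref{lem:uniform} applies with $\eta=\sqrt{2N}(M+2)\epsilon$. It gives $\eta\ge c\,(C')^{M^2}\epsilon$, which is false when $C'$ is large in terms of $M$. Hence $D\le2NC'\epsilon^{1/M^2}$. \qed

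\subsection{Proof of Corollary~\ref{cor:labels}}

Fix $g_0\in\Gamma$, and put $r=\epsilon^\alpha$ and $\Lambda\pi=F_\pi(g_0)$. By linear independence and compactness, the singular values of $\Lambda$ are bounded above and away from zero, uniformly in $g_0$. By~\eqref{eq:event} and part (a), $u(i,\fh_i)=\Lambda\pi^{(i)}+O(r)$.

The squared volume spanned by $M$ of these vectors is $\det(\Lambda^\T\Lambda)(\det\Theta)^2+O(r)$, where $\Theta$ is the matrix of their proportions. The pure balls give $|\det\Theta|=1$, so the maximizing choice has $(\det\Theta)^2\ge1-O(r)$. By Hadamard's inequality, each of its columns $\theta\in\Delta$ satisfies $\max_k\theta_k\ge|\theta|^2\ge1-O(r)$.

For small $r$, the matrix $\Theta$ is therefore within $O(r)$ of a permutation matrix. After applying this permutation, the regression coefficients at site $i$ equal $\pi^{(i)}+O(r)$. If one entry of $\pi^{(i)}$ is at least $2/3$, the corresponding coefficient is the largest. \qed

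\end{document}
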